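# A Short Self-Contained Proof That Cluster-PC Is Sound and Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-PC learns a causal graph from conditional independence tests and a known DAG over clusters of variables. Ruiz de Vargas, Padh and Kilbertus showed that it is sound and complete. Their argument relies on minimal neighbor separators, on the correctness of PC, and on the completeness of Meek's rules with background knowledge, which Meek proved through chordal graphs and join trees. We prove the full theorem without assuming any of these results. The new step is an induction on the number of nodes that derives the completeness of Meek's rules from two short lemmas. The only result we quote is the Verma–Pearl description of Markov equivalence.

## 1 Introduction

Conditional independencies determine a causal DAG only up to Markov equivalence. Prior knowledge shrinks the equivalence class, and it can also save tests. The Cluster-PC algorithm (C-PC) of Ruiz de Vargas et al. (2025) obtains both benefits from a Cluster-DAG, a coarse causal graph over groups of variables. Their main theorem says that, with an independence oracle, the saved tests cost nothing: C-PC orients exactly the edges that the independencies and the Cluster-DAG together determine.

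The hard part of such a theorem is to show that an edge left undirected really can point either way. This is normally delegated to Meek (1995), and most of the length of a full proof lies there. We give a direct argument. Our contributions are the following:

- We prove the completeness of Meek's four rules under arbitrary consistent edge orientations by deleting one node at a time. Each step inspects only the neighborhoods of adjacent nodes, see Section 3.2 and Appendix A.1.
- We deduce that C-PC is sound and complete, and the correctness of PC follows as the one-cluster case. We also check that the bound on conditioning sets is large enough and that every separating set the algorithm looks up has been recorded, see Section 3.1 and Appendix A.2.

### 1.1 Related work

**PC with background knowledge.** Results of the same kind are known for tiered knowledge (Bang et al., 2024) and for knowledge about individual edges (Schubert et al., 2026). The latter authors also show that deleting edges without testing them can make PC unsound, because separating sets go missing. Our treatment of the skeleton and the v-structures is the classical one (Spirtes et al., 2000), adapted to clusters. The argument for soundness of the orientation rules is also classical (Meek, 1995).

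**Completeness of the orientation rules.** Meek (1995) first analyzes the graph obtained without background knowledge and shows that its undirected components are chordal. He then orders the cliques of their join trees compatibly with the known arrows. Structural descriptions of the resulting graphs, again through chordal components, are due to Andersson et al. (1997) without background knowledge, Bang and Didelez (2023) for tiers, and Fang et al. (2025) in general.

**Potential sinks.** Potential sinks, and the construction of a DAG by removing them in turn, are due to Dor and Tarsi (1992). The idea of realizing $X\to Y$ by removing potential sinks other than $X$ appears in a step of the completeness proofs of Venkateswaran and Perković (2024). Our potential families are close to the local criterion for possible parent sets of Fang and He (2020). For undirected graphs, our Lemma 2 is a form of Dirac's (1961) lemma on simplicial vertices. We do not assume the theorems of these papers.

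**Research gap.** To prove completeness by removing potential sinks, one needs a potential sink that avoids a prescribed node. Lemmas 1 and 2 obtain it directly from the four rules. To our knowledge this argument is new.

### 1.2 Preliminaries on graphs and orientation rules

Graphs are finite and have at most one edge between two nodes. A *PDAG* has arrows $X\to Y$ and undirected edges $X-Y$, and no directed cycle. Parents, children and descendants refer to arrows only, and each node is its own descendant. We write:

- $pa_X$ for the parents of $X$;
- $nch_X$ for the nodes adjacent to $X$ that are not its children;
- $N[X]$ for $X$ together with all nodes adjacent to it;
- $H[A]$ for the subgraph of $H$ induced on $A$, and $H\setminus T$ for $H$ with the node $T$ deleted.

The *skeleton* is the set of adjacencies. A *v-structure* is a triple $X\to Y\leftarrow Z$ with $X,Z$ distinct and non-adjacent.

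A set $S$ *blocks* a path in a DAG if some interior non-collider of the path is in $S$, or some collider has no descendant in $S$. It *d-separates* $X,Y\notin S$ if it blocks every path between them. As in the source paper, the distribution is Markov and faithful to the true DAG $G$. The conditional independence (CI) oracle therefore reports $X\perp\!\!\!\perp Y\mid S$ exactly when $S$ d-separates $X$ and $Y$ in $G$.

Two DAGs are *Markov equivalent* if they have the same d-separations. By Verma and Pearl (1990), this holds if and only if they have the same skeleton and the same v-structures.

*Meek's rules* replace $X-Y$ by $X\to Y$ in each of the following situations, where all named nodes are distinct.

- **R1:** $U\to X$, and $U,Y$ are non-adjacent.
- **R2:** $X\to U\to Y$.
- **R3:** $U\to Y\leftarrow W$, $X-U$, $X-W$, and $U,W$ are non-adjacent.
- **R4:** $U\to W\to Y$, $X-U$, $X-W$, and $U,Y$ are non-adjacent.

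A PDAG is *closed* if no rule applies. Some authors allow any edge between $X$ and $W$ in R4. Our proofs hold unchanged for that version.

## 2 Cluster-DAGs

**Definition 1 (C-DAG,** Anand et al., 2023**).** Let $C_1,\dots,C_r$ partition the nodes of a DAG $G$. For $i\ne j$, draw $C_i\to C_j$ when $G$ has an arrow from a node of $C_i$ to a node of $C_j$. If the resulting graph $G_C$ is acyclic, it is a *C-DAG compatible with $G$*.

**Definition 2 (Restricted class and its MPDAG).** Let $\mathcal D$ be the set of DAGs that have the skeleton and v-structures of $G$ and orient every between-cluster edge as $G$ does. The *MPDAG* of $\mathcal D$ has the skeleton of $G$ and contains $X\to Y$ exactly when every member of $\mathcal D$ does. With a single cluster, this graph is the *CPDAG* $G^*$.

Ruiz de Vargas et al. (2025) write this class as $[G^*,B]$: the DAGs Markov equivalent to $G$ that satisfy the constraints $B$ induced by $G_C$. Apart from non-adjacencies, which the skeleton of $G$ already satisfies, $B$ says that a node of $C_i$ can be an ancestor of a node of another cluster $C_j$ only if $C_i$ is an ancestor of $C_j$.

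The two descriptions agree. Reversing a between-cluster arrow violates $B$, since $G_C$ is acyclic. If none is reversed, every directed path follows the arrows of $G_C$, so $B$ holds. Hence $\mathcal D=[G^*,B]$ by the Verma–Pearl criterion, which we use nowhere else.

## 3 Causal discovery with C-DAGs

### 3.1 Cluster-PC

The following restates Algorithms 1 and 2 of Ruiz de Vargas et al. (2025). Their two testing loops, over parents and over neighbors in the same cluster, are written as one. Their deletion list is read as accumulating within a round.

> **Algorithm 1: Cluster-PC**
>
> **Input:** a CI oracle and $G_C$, with $C_1,\dots,C_r$ in topological order.
>
> 1. Start from the graph $H_0$ that has $X-Y$ for all distinct $X,Y$ in the same cluster, $X\to Y$ for all $X\in C_i$, $Y\in C_j$ with $C_i\to C_j$, and no other edges.
> 2. For $m=1,\dots,r$, let $L_m$ be the union of $C_m$ and its parent clusters. For $k=0,\dots,|L_m|-2$, run the following round in the current graph:
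>    - For all $Y\in C_m$, $X\in nch_Y$ and $S\subseteq nch_Y\setminus\{X\}$ with $|S|=k$: if $X\perp\!\!\!\perp Y\mid S$, mark the edge between $X$ and $Y$ and record $S_{\{X,Y\}}:=S$.
>    - Delete the marked edges.
> 3. For each triple $X-Y-Z$ or $X\to Y-Z$ with $X,Z$ distinct and non-adjacent: if $Y\notin S_{\{X,Z\}}$, orient $X\to Y\leftarrow Z$.
> 4. Apply Meek's rules, in any order, until the graph is closed. Return it.

**Theorem 1 (Soundness and completeness of C-PC,** Ruiz de Vargas et al., 2025**).** *Let $G_C$ be a C-DAG compatible with a DAG $G$. With a CI oracle, Algorithm 1 returns the MPDAG of $\mathcal D=[G^*,B]$. The same graph results from running PC, orienting the between-cluster edges according to $G_C$, and closing under Meek's rules.*

The proof is in Appendix A.2. Its only non-routine ingredient is the graph-theoretic statement below.

### 3.2 Completeness of the orientation rules

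**Definition 3 (Extension).** An *extension* of a PDAG $H$ is a DAG that has the skeleton of $H$, contains all arrows of $H$, and has no v-structure other than those of $H$.

**Theorem 2 (Completeness of Meek's rules,** Meek, 1995**).** *Let $H$ be a closed PDAG that has an extension. For every undirected edge $X-Y$ of $H$, some extension contains $X\to Y$.*

The new proof is in Appendix A.1. It builds a topological order from the back and keeps $X$ for as long as $Y$ is still present. This requires a node other than $X$ that may be placed last. We strengthen the requirement so that it can be proved by induction: the node must avoid a whole set $A$ that, locally, could consist of $X$ and its parents. If the first candidate $T$ lies in $A$, we enlarge $A$ to $N[T]$ and delete $T$. The node supplied by induction is then not adjacent to $T$, so restoring $T$ does not affect it.

**Comparison to the original proof.** The original proof accounts for each arrow of the MPDAG as coming from a v-structure, from $B$, or from an orientation rule. That these are the only sources is Meek's theorem, so a full version of that proof includes Meek's. The table shows what replaces each ingredient.

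| Step | Original proof relies on | This proof uses |
|---|---|---|
| Skeleton | Minimal neighbor separators (Gupta et al., 2023) | The parent set of one endpoint |
| Agreement with PC | Correctness of PC | The one-cluster case of the same argument |
| No further edge can be oriented | Meek (1995, Theorems 3 and 4, Lemmas 1–8): chain graph structure, chordality, join trees, orders on cliques | Two lemmas on neighborhoods, proved in Appendix A.1 |

## 4 Conclusion

Soundness and completeness of Cluster-PC follow from the definition of d-separation and an induction on potential sinks. The induction never mentions clusters, so it also supplies the orientation step for other PC variants whose knowledge fixes the directions of edges. We have not treated latent confounding or the separate soundness statement for Cluster-FCI. It would be interesting to find a similar induction for ancestral graphs.

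## A Definitions and proofs

### A.1 Completeness of Meek's rules

Throughout this subsection, $H$ is a closed PDAG that has an extension. Both properties pass to induced subgraphs.

**Definition 4 (Potential sink,** Dor and Tarsi, 1992**).** A node $T$ is a *potential sink* if it has no child and $N[T]\subseteq N[Y]$ whenever $Y-T$.

**Definition 5 (Potential family).** A set $A$ with $X\in A\subseteq N[X]$ is a *potential family* of $X$ if

- **(F1)** $X$ is a potential sink of $H[A]$, and
- **(F2)** no node of $N[X]\setminus A$ has a child in $A$.

We use three immediate facts.

- **(a)** *$H$ has a potential sink.* Take a sink $T$ of an extension. It has no child in $H$. If $Y-T$ and $W\in N[T]\setminus N[Y]$, then the extension has a v-structure $Y\to T\leftarrow W$ that $H$ lacks.
- **(b)** *Two non-adjacent neighbors of a potential sink are both its parents.* This follows directly from Definition 4.
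- **(c)** *If $U\to W\to Y$ and $U,Y$ are adjacent, then $U\to Y$.* Acyclicity excludes $Y\to U$, and R2 excludes $U-Y$.

**Lemma 1 (Passing a family to a neighbor).** *Let $T$ be a potential sink and $Y-T$. If $Y$ has no child in $N[T]$, then $N[T]$ is a potential family of $Y$.*

*Proof:* We have $Y\in N[T]\subseteq N[Y]$. We show that if (F1) or (F2) fails, then a rule applies to $H$.

If (F1) fails, there are distinct non-adjacent $U,W\in N[T]$ with $Y-U$. By (b), $U\to T\leftarrow W$. The node $W$ is adjacent to $Y$ and is not its child. If $W\to Y$, then R1 orients $Y-U$. If $W-Y$, then R3 orients $Y-T$.

If (F2) fails, there is an arrow $U\to W$ with $U\in N[Y]\setminus N[T]$ and $W\in N[T]$. Since $U$ and $T$ are non-adjacent, $W\neq T$, and by R1 no child of $U$ has an undirected edge to $T$. Hence $W\to T$, and $Y$ is not a child of $U$. The nodes $U,W,Y$ thus form a triangle in which neither $U\to Y$ nor $Y\to W$ holds. By (c), $Y\to U$ would give $Y\to W$, and $W\to Y$ would give $U\to Y$. So $Y-U$ and $Y-W$, and R4 orients $Y-T$. $\square$

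**Lemma 2 (A potential sink outside a family).** *If $A$ is a potential family of $X$ and $A\ne N[X]$, then $H$ has a potential sink outside $A$.*

*Proof:* We use induction on the number of nodes. By (a) there is a potential sink $T$, and we may assume $T\in A$. Then

$$A\subseteq N[T]\subseteq N[X].$$

This is clear if $T=X$. Otherwise $T-X$, because neither node has a child in $A$. The first inclusion then follows from (F1), and the second holds because $T$ is a potential sink.

Next we find a node $Y\ne T$ that has $N[T]$ as a potential family and satisfies $N[Y]\ne N[T]$.

- If $N[T]=A$, take $Y=X$.
- Otherwise, by acyclicity, choose $Y\in N[T]\setminus A$ with no child in $N[T]\setminus A$. Since $Y\in N[X]\setminus A$, it has no child in $A$ either, by (F2). In particular $Y-T$, and Lemma 1 shows that $N[T]$ is a potential family of $Y$. If $N[Y]=N[T]$, then (F1) for this family says that $Y$ is a potential sink of $H$, and we are done because $Y\notin A$. So we may assume $N[Y]\ne N[T]$.

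In $H\setminus T$, the set $N[T]\setminus\{T\}$ is still a potential family of $Y$ and still omits a neighbor of $Y$. By induction, $H\setminus T$ has a potential sink $W\notin N[T]$. As $W$ is not adjacent to $T$, it is also a potential sink of $H$. It lies outside $A$ because $A\subseteq N[T]$. $\square$

*Proof of Theorem 2:* We again use induction on the number of nodes. The set $A=\{X\}\cup pa_X$ is a potential family of $X$. Indeed, (F1) is immediate, and (F2) holds because, by (c), a neighbor of $X$ with a child in $A$ is a parent of $X$. Since $Y\in N[X]\setminus A$, Lemma 2 gives a potential sink $T\ne X$.

Take an extension of $H\setminus T$. If $T\ne Y$, choose it by induction to contain $X\to Y$. Add $T$ back with all its edges pointing into $T$. This creates no cycle, it respects the arrows of $H$ because $T$ has no child, and by (b) it creates no v-structure absent from $H$. The result is an extension of $H$, and it contains $X\to Y$ whether or not $T=Y$. $\square$

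### A.2 Soundness and completeness of Cluster-PC

*Proof of Theorem 1:* We follow the steps of Algorithm 1.

**Skeleton.** Every edge of $G$ is present in $H_0$, either undirected or correctly directed. It is never deleted, since adjacent nodes cannot be d-separated.

Now let $X,Y$ be adjacent in $H_0$ but not in $G$. Name them so that $X\in nch_Y$ in $H_0$ and $X$ is not a descendant of $Y$ in $G$. This is possible by acyclicity of $G$ if they share a cluster, and by acyclicity of $G_C$ otherwise. Let $P$ be the set of parents of $Y$ in $G$.

The set $P$ blocks every path from $Y$ to $X$ in $G$. A path starting with $Y\leftarrow U$ has the non-collider $U\in P$. A path starting with $Y\to U$ is not directed all the way to $X$, so it has a first collider. That collider is a descendant of $Y$ and hence has no descendant in $P$.

Let $Y\in C_m$. As long as the edge between $X$ and $Y$ survives,

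$$P\cup\{X\}\subseteq nch_Y\subseteq L_m\setminus\{Y\}.$$

Since $X\notin P$, we get $|P|\le |L_m|-2$, so the edge is deleted no later than round $k=|P|$ for $C_m$. Step 2 therefore ends with the skeleton of $G$.

**V-structures.** In a triple examined in Step 3, the edge $Y-Z$ is undirected, so $Y$ and $Z$ share a cluster. As $X$ is adjacent to $Y$, it was adjacent to $Z$ in $H_0$. That edge was deleted by a test, so $S_{\{X,Z\}}$ has been recorded. This set blocks the path $X,Y,Z$ in $G$, and therefore omits $Y$ exactly when $Y$ is a collider on that path.

Thus Step 3 orients only v-structures of $G$. It misses none: all arrows present agree with $G$, so a v-structure that is not yet fully oriented has one of the two examined forms.

**Orientation rules.** After Step 3, the current graph $H$ satisfies:

> $(\ast)$ $H$ has the skeleton of $G$, it contains all v-structures and all between-cluster arrows of $G$, and each of its arrows belongs to every member of $\mathcal D$.

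Under $(\ast)$, the graphs $H$ and $G$ have the same v-structures, because $G\in\mathcal D$. By Definitions 2 and 3, the extensions of $H$ are then exactly the members of $\mathcal D$.

Each application of a rule preserves $(\ast)$. Suppose a rule orients $X\to Y$, while some extension $D$ of the graph before that application has $Y\to X$. For R2, $D$ has a cycle. For R1, it has the v-structure $U\to X\leftarrow Y$. For R3 and R4, acyclicity of $D$ forces the v-structures $U\to X\leftarrow W$ and $U\to X\leftarrow Y$, respectively. Each of these v-structures uses an undirected edge of $H$, which is impossible in an extension.

So closing any graph that satisfies $(\ast)$ gives a closed PDAG whose extensions are the members of $\mathcal D$. Its arrows are common to all of them. By Theorem 2, applied in both directions, each of its undirected edges takes both orientations in $\mathcal D$. It is therefore the MPDAG of $\mathcal D$, which proves the first claim.

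**Agreement with PC.** PC is Algorithm 1 with a single cluster, up to the moment at which marked edges are deleted, and that moment played no role above. So PC returns $G^*$. Orienting the between-cluster edges of $G^*$ according to $G_C$ gives a graph that satisfies $(\ast)$. By the previous paragraph, closing it yields the same MPDAG. $\square$
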